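# THE BIT COMPLEXITY OF LEAST SQUARES ON A COLUMN PAVING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Randomized Block Gauss-Seidel Method (RBGS) solves a least-squares problem by passing a residual vector among the $s$ blocks of a column paving. This paper determines how much information must pass between the blocks of a fixed paving under any method, with unlimited computation inside each block and any number of rounds. For matrices with $m$ rows and singular values in $[1/\kappa,1]$, we show that $\Theta(sm\kappa\log(1/\varepsilon))$ bits are necessary and sufficient for accuracy $\varepsilon$. This holds for $s\ge2$, $\kappa\ge28$ and $\varepsilon\le\min\{1/\kappa,10^{-4}\}$, once $m$ is large in terms of these parameters. The lower bound already holds for Gaussian matrices and assumes nothing about the form of the messages. The upper bound comes from an accelerated block iteration that sends a constant number of bits per coordinate on average. The same argument shows that $s$ machines need $\Omega(d\sqrt{s\chi}\log(1/\varepsilon))$ bits to minimize a sum of quadratics, each of condition number $\chi\ge s+1$, in sufficiently high dimension $d$.

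## 1. INTRODUCTION

Gauss-Seidel methods minimize $\|Ax-b\|_2^2$ while handling only a few columns of $A$ at a time [LL10]. Following the analysis of block Kaczmarz in [NT14], Wu [Wu18] studied a block version, RBGS, in which the columns are partitioned into $s$ blocks. Each step solves the problem restricted to one block and hands the new residual to the next. In Wu's experiments on normalized Gaussian matrices, the convergence per epoch hardly depends on $s$, although larger blocks run faster. That paper asks how the block size should be chosen, and whether other selection rules can weaken the dependence on $\sigma_{\min}^2(A)$.

Both questions concern the price of splitting a matrix into blocks. We measure that price by the number of bits that travel between them. Known lower bounds on iterations do not determine this number, since a method could run many rounds with very short messages, and its messages need not resemble residuals. The study of such bit counts goes back to Tsitsiklis and Luo [TL87]. In high dimension, we know of no earlier lower bound for unrestricted methods that exceeds $sm$ by more than logarithmic factors.

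**Contribution.** We prove that the answer is $\Theta(sm\kappa\log(1/\varepsilon))$, with absolute constants, in the parameter range stated in the abstract. The paving is fixed in advance, and the lower bound requires $m$ to be large in terms of $s,\kappa,\varepsilon$. Its main step, Proposition 1, shows that on a Gaussian matrix $B$ bits reveal essentially only the first $O(B/(sm))$ vectors of a Krylov sequence.

### 1.1. Model and Notation

We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $A^*$ for the transpose, and $A^\dagger$ for the pseudoinverse. Logarithms are natural, and $C$ denotes absolute constants.

Let $A=[A_1,\dots,A_s]$ be a real $m\times n$ matrix of full column rank, and let $\kappa(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$. We call the division into column blocks $A_\tau$ a *paving*, and we split vectors as $x=(x^1,\dots,x^s)$ accordingly. For a unit vector $b$, let $x_*$ minimize $\|Ax-b\|_2$, and let $r_*=Ax_*-b$. Then

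$$\|Ax-b\|_2^2=\|r_*\|_2^2+\|A(x-x_*)\|_2^2. \tag{1}$$

**Definition 1.** In a *protocol*, processor $\tau$ knows $A_\tau$, and all processors know $b$, the dimensions and the parameters. They write bits on a public board. The board determines who writes next and when to stop. Each bit is an arbitrary measurable function of the board and the writer's block. At the end, processor $\tau$ computes its output $\hat x^\tau$ from the board and $A_\tau$, free of charge. All these rules may also use random coins. The *cost* $B$ is the largest number of bits ever written.

### 1.2. Organization

Section 1.3 reviews earlier bounds, and Section 1.4 derives the algorithm. Section 2 states, proves and interprets the main results. Section 3 treats distributed quadratic minimization, and Section 4 lists open problems.

### 1.3. Related Works

*1.3.1. The Randomized Block Gauss-Seidel Method.* RBGS picks $\tau$ uniformly at random and adds $A_\tau^\dagger(b-Ax)$ to $x^\tau$.

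**Theorem 1** (from [Wu18])**.** *If $\sigma_{\min}^2(A_\tau^\dagger)\ge\alpha$ for every block, then the RBGS iterates satisfy*

$$\mathbb E\|x_t-x_*\|_2^2\le\kappa^2(A)\left(1-\frac{\alpha\sigma_{\min}^2(A)}{s}\right)^t\|x_0-x_*\|_2^2 .$$

This guarantees accuracy $\varepsilon$ after $O(s\kappa^2\log(\kappa/\varepsilon))$ steps, each of which passes on a vector of length $m$.

*1.3.2. Lower bounds for restricted methods.* If $A$ is available only through matrix-vector products, then $\Omega(\kappa\log(1/\varepsilon))$ products are needed [DEM26, Sha26]; see also [BHSW20]. A processor in Definition 1 sees its whole block, so these bounds do not apply. Arjevani and Shamir [AS15] bound the number of rounds of distributed optimization under a span assumption. He, Huang and Yuan [HHY23] bound the total communication of span-based methods that use unbiased compressors.

*1.3.3. Lower bounds for arbitrary protocols.* Tsitsiklis and Luo [TL87] proved that two machines need $\Omega(d\log(1/\varepsilon))$ bits for convex minimization in dimension $d$. For $s$ machines and a coordinator, bounds of order $sd$ times logarithmic factors appear in [AK20, GLP+24]. Alistarh and Korhonen [AK20] name the dependence on the condition number, and the public-board model, as open directions. The larger bounds in [VWW20] concern exact solutions, with no restriction on conditioning.

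Our proof borrows several ideas. Viewing a protocol as a martingale of conditional means, and adding "cleaning" messages to control it, follows [GSTW23]. The induction in Lemma 3 is in the spirit of pointer chasing [NW93]. Its conclusion has the form of conditional freeness [BLS96].

### 1.4. A Quantized Block Iteration

*1.4.1. Deriving the Algorithm.* We start from Nesterov's method [Nes04]. To evaluate the gradient at its extrapolated point $\tilde x_t$, the processors need the vectors $A_\tau\tilde x^\tau_t$. These vectors are large, but the momentum recursion predicts each one from its two predecessors, up to a term of the size of the gradient. It therefore suffices to send a coarsely rounded prediction error. Differential quantization was used for gradient methods in [TL87], and with momentum and a single worker in [LKH22].

Below, *random rounding* replaces each coordinate independently by one of the two nearest integers, preserving its mean.

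---

**Algorithm 1.** Quantized Accelerated Block Iteration

Set $\beta=\frac{2\kappa-1}{2\kappa+1}$ and $h_t=(\beta^t/(sm))^{1/2}$. Start from $x_0=\tilde x_0=0$ and public vectors $u_0^\tau=u_{-1}^\tau=0$. For $t=0,1,\dots$, each processor $\tau$ does the following.

1. Compute $g_t^\tau=A_\tau^*\big(b-\sum_\sigma u_t^\sigma\big)$.
2. Set $x_{t+1}^\tau=\tilde x_t^\tau+g_t^\tau$ and $\tilde x_{t+1}^\tau=(1+\beta)x_{t+1}^\tau-\beta x_t^\tau$.
3. Form the public prediction $\pi^\tau=(1+\beta)u_t^\tau-\beta u_{t-1}^\tau$.
4. Randomly round $(A_\tau\tilde x_{t+1}^\tau-\pi^\tau)/h_{t+1}$ to $q^\tau\in\mathbb Z^m$, and write its entries in signed unary code.
5. Set $u_{t+1}^\tau=\pi^\tau+h_{t+1}q^\tau$.

---

## 2. ANALYSIS OF THE BIT COMPLEXITY

### 2.1. Main results

**Theorem 2.** *Fix $s\ge2$, $\gamma\in[3/4,1)$ and $0<\varepsilon\le10^{-4}$, and put $\kappa_\gamma=(1+\sqrt\gamma)/(1-\sqrt\gamma)$. Let $A$ have $s$ blocks of $\lfloor\gamma m/s\rfloor$ columns each, with independent $\mathcal N(0,1/m)$ entries, and let $b$ be a fixed unit vector. For all $m\ge m_0(s,\gamma,\varepsilon)$, every protocol of cost*

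$$B\le10^{-9}\,s\,m\,\kappa_\gamma\log(1/\varepsilon)$$

*achieves $\|A\hat x-b\|_2^2\le(1+\varepsilon)\|r_*\|_2^2$ with probability at most $1/10$.*

For these matrices, as $m\to\infty$, we have in probability

$$\sigma_{\min}(A)\to1-\sqrt\gamma,\qquad\sigma_{\max}(A)\to1+\sqrt\gamma,\qquad\|r_*\|_2^2\to1-\gamma. \tag{2}$$

The first two limits are classical [BY93], and they give $\kappa(A)\to\kappa_\gamma$. The third holds because the range of $A$ is a uniformly random subspace.

**Theorem 3.** *Let $A$ have singular values in $[1/\kappa,1]$, and let $\|b\|_2=1$. For every paving, Algorithm 1 satisfies*

$$\mathbb E\|A(x_t-x_*)\|_2^2\le3e^{-t/\kappa},$$

*and each iteration writes at most $Csm$ bits in expectation.*

**Corollary 1.** *Let $s\ge2$, $\kappa\ge28$, $0<\varepsilon\le\min\{1/\kappa,10^{-4}\}$ and $m\ge m_0(s,\kappa,\varepsilon)$. Consider protocols that achieve $\|A(\hat x-x_*)\|_2\le\varepsilon$ with probability at least $2/3$, for every unit vector $b$ and every $A$ with $m$ rows, $s$ blocks and singular values in $[1/\kappa,1]$. Their least possible cost is*

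$$\Theta\big(s\,m\,\kappa\log(1/\varepsilon)\big).$$

Theorem 2 rests on four lemmas and a proposition, which we prove first.

### 2.2. Four lemmas

In Sections 2.2 and 2.3, the blocks are Gaussian as in Theorem 2, except that $\gamma=1$ is also allowed. We consider any sequence of deterministic protocols of cost $B=O(m)$. We write $X\approx X'$ if the norm of $X-X'$ tends to zero in probability as $m\to\infty$.

Put $k=\lfloor\gamma m/s\rfloor$, $c=k/m\le1/2$ and $a=c/(1-c)\le2/s$. Define

$$P_\tau=A_\tau A_\tau^\dagger,\qquad N_\tau=\frac{I-P_\tau}{1-c}-I.$$

Thus $N_\tau$ is the residual map of an RBGS step, rescaled and centered. Its eigenvalues are $-1$ and $a$, and

$$\mathbb EN_\tau=0,\qquad\|N_\tau\|\le1,\qquad P_\tau N_\tau=-P_\tau,\qquad N_\tau^2=aI+(a-1)N_\tau. \tag{3}$$

A *word* $w=\tau_1\cdots\tau_\ell$ is a possibly empty sequence of block indices in which neighbors differ. Set

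$$y_w=N_{\tau_1}\cdots N_{\tau_\ell}b,\qquad Y_\ell=\sum_{|w|=\ell}y_w .$$

Let $Y_{\ell,\tau}$ be the part of this sum over words that begin with $\tau$. In particular, $Y_0=b$ and $Y_{0,\tau}=0$.

The matrix $N_\tau$ is distributed as a fixed matrix conjugated by a Haar element of $SO(m)$. Concentration on $SO(m)$ [Mec19, Chapter 5] shows that if $F$ is $K$-Lipschitz in the Frobenius norm, then

$$\Pr\big(F(N_\tau)\ge\mathbb EF(N_\tau)+Ku\big)\le e^{-mu^2/C}\qquad(u\ge0).$$

Integrating this tail gives, for unit vectors $\theta,\theta'$, for $F\ge0$, and for any event $\mathcal E$ of probability at least $e^{-D}$,

$$\mathbb E\langle\theta,N_\tau\theta'\rangle^2\le\frac Cm,\qquad\mathbb E[F(N_\tau)^2\mid\mathcal E]\le2\,\mathbb EF(N_\tau)^2+\frac{CK^2(D+1)}m. \tag{4}$$

A *node* is a state of the board that has positive probability, and a *leaf* is a final state. The inputs that lead to a node form a product set $\mathcal R_1\times\dots\times\mathcal R_s$. Hence the blocks are independent given the node, and a bit written by $\tau$ changes the conditional law of $A_\tau$ only. At each node, define

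$$D_\tau=-\log\Pr(A_\tau\in\mathcal R_\tau),\qquad D=\sum_\tau D_\tau,\qquad M_\tau=\mathbb E[N_\tau\mid\text{node}],$$

and $M_w=M_{\tau_1}\cdots M_{\tau_\ell}$. Each $M_\tau$ is a martingale that starts at $0$.

**Lemma 1.** *At every node, and for every matrix $0\preceq\Gamma\preceq I$,*

$$\operatorname{tr}(M_\tau\Gamma M_\tau)\le\frac{8D_\tau}m\Big(2a+\|\Gamma^{1/2}M_\tau\Gamma^{1/2}\|\Big).$$

*In particular, $\|M_\tau\|_F^2\le24D_\tau/m$.*

**Proof.** Draw $P_\tau$ from its law given the node. Then draw an $m\times k$ matrix $G$ from the original Gaussian law, conditioned on having the same range as $P_\tau$. The law $\nu$ of $G$ has density at most $e^{D_\tau}$ with respect to the Gaussian law. By rotation invariance, $\mathbb E[GG^*\mid P_\tau]$ is a multiple of $P_\tau$ with trace $k$, so it equals $P_\tau$. Therefore $\Sigma:=\mathbb E[GG^*]/c$ satisfies $M_\tau=-a(\Sigma-I)$.

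Let $\nu_\Sigma$ be the law of a matrix with independent $\mathcal N(0,\Sigma/m)$ columns. Since $\mathrm{KL}(\nu\|\nu_\Sigma)\ge0$,

$$D_\tau\ge\mathrm{KL}(\nu\|\nu_I)\ge\mathbb E_\nu\log\frac{d\nu_\Sigma}{d\nu_I}=\frac k2\operatorname{tr}(\Sigma-I-\log\Sigma).$$

The inequality $x-1-\log x\ge(x-1)^2/(2(x+1))$ now gives $\|(\Sigma-I)(\Sigma+I)^{-1/2}\|_F^2\le4D_\tau/k$. Hence

$$\|M_\tau\Gamma^{1/2}\|_F^2\le\frac{4a^2D_\tau}k\,\|\Gamma^{1/2}(\Sigma+I)\Gamma^{1/2}\|\le\frac{4aD_\tau}k\Big(2a+\|\Gamma^{1/2}M_\tau\Gamma^{1/2}\|\Big).$$

Finally, $a/k\le2/m$. The last claim is the case $\Gamma=I$. ■

Call a node *clean* if $\operatorname{Var}(\langle\theta,N_\tau\theta'\rangle\mid\text{node})\le m^{-1/4}$ for all $\tau$ and all unit vectors $\theta,\theta'$. By (4), the root is clean for large $m$.

We extend the protocol as follows. After processor $\tau$ writes one of its original bits, only its own block can violate this condition. While it does, the processor takes a violating pair $\theta,\theta'$ fixed by the node, and writes whether $\langle\theta,(N_\tau-M_\tau)\theta'\rangle>0$. The extended protocol aborts if $m$ such cleaning bits are written in total. From one clean node to the next, or to an abort, only one processor writes. All nodes below belong to the extended protocol.

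**Lemma 2.** *The probability of aborting tends to $0$. At the leaf,*

$$\mathbb ED\le B\log2+o(m),\qquad\Pr(D>B+m+u)\le e^{-u},\qquad\mathbb E\sum_\tau\|M_\tau\|_F^2=O(1).$$

**Proof.** A leaf has probability $e^{-D}$, and there are at most $2^{B+m}$ leaves. This gives the tail bound, and Lemma 1 then gives the third estimate.

At a cleaning step, $X=\langle\theta,(N_\tau-M_\tau)\theta'\rangle$ satisfies $|X|\le2$. The conditional mean of $X$ after the bit therefore has second moment at least

$$(\mathbb E|X|)^2\ge(\mathbb EX^2/2)^2\ge m^{-1/2}/4,$$

where expectations are taken given the current node. So each cleaning bit raises $\sum_\tau\|M_\tau\|_F^2$ by at least $m^{-1/2}/4$ in conditional expectation, and no bit lowers it in conditional expectation. The expected number of cleaning bits is thus $O(\sqrt m)$, which bounds the probability of aborting. Finally, $\mathbb ED$ is the entropy of the leaf, which is at most $\log 2$ times the expected number of bits. ■

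The next lemma says that at a clean node, the known part of a product is the product of the known parts. This holds even when a block occurs many times in the word.

**Lemma 3.** *Fix $\Lambda<\infty$, a nonempty word $w$, and an index $\tau$ other than the first letter of $w$. Then*

$$\mathbb E\big[\langle\theta,\,y_w-M_wb\rangle^2\mid\text{node}\big]=o(1),$$

*uniformly over clean nodes with $D\le\Lambda m$ and over unit vectors $\theta$ that may depend on $A_\tau$.*

**Proof.** We condition on the node throughout. By telescoping, $y_w-M_wb$ is a sum of $|w|$ vectors of the form

$$2N_{\sigma_p}\cdots N_{\sigma_1}f_0,\qquad f_0=\tfrac12(N_{\sigma_0}-M_{\sigma_0})\theta'.$$

Here $\theta'$ is deterministic with norm at most $1$, consecutive $\sigma_i$ differ, and $\sigma_p$ is the first letter of $w$. It suffices to treat one such vector.

Fix a $(1/m)$-net of the unit ball with at most $(3m)^m$ points. Let $\hat f_i$ be the net point nearest to $f_i$, and put $f_{i+1}=N_{\sigma_{i+1}}\hat f_i$. Then $f_p$ is within $p/m$ of $N_{\sigma_p}\cdots N_{\sigma_1}f_0$.

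Let $\mathcal G_i$ be generated by $\hat f_0,\dots,\hat f_{i-1}$. On each atom of $\mathcal G_i$, the vector $f_i$ is a function of $A_{\sigma_i}$ alone. By induction, every atom is a product set. Put

$$\omega_i=\big\|\mathbb E[f_if_i^*\mid\mathcal G_i]\big\|\le1 .$$

Cleanliness gives $\omega_0\le m^{-1/4}$. We claim that

$$\mathbb E\,\omega_{i+1}\le O(\log m)\,(\mathbb E\,\omega_i+1/m). \tag{5}$$

Let $D'=(\Lambda+1)m+pm\log(3m)$. The atoms of $\mathcal G_i$ whose unconditional probability is below $e^{-D'}$ have total conditional probability at most $e^{-m}$. Fix any other atom. On it, $\hat f_i$ is independent of $N_{\sigma_{i+1}}$, because $\sigma_{i+1}\ne\sigma_i$.

Let $\xi(\hat f_i)$ be a top unit eigenvector of $\mathbb E[f_{i+1}f_{i+1}^*\mid\mathcal G_{i+1}]$. For a deterministic matrix $X$, define

$$F(X)=\Big(\mathbb E\big[\langle\xi(\hat f_i),X\hat f_i\rangle^2\mid\text{atom}\big]\Big)^{1/2}.$$

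By the independence just noted, $\mathbb E[\omega_{i+1}\mid\text{atom}]=\mathbb E[F(N_{\sigma_{i+1}})^2\mid\text{atom}]$. The function $F$ is a seminorm with $F(X)\le(\sqrt{\omega_i}+1/m)\|X\|_F$. Under the unconditioned law, the first part of (4) gives $\mathbb EF(N_{\sigma_{i+1}})^2\le C/m$. The second part of (4), applied with $D'$, proves (5).

It follows that $\mathbb E\,\omega_p=o(1)$. Since $\tau\ne\sigma_p$, the vectors $\theta$ and $f_p$ are independent given $\mathcal G_p$. Hence $\mathbb E\langle\theta,f_p\rangle^2\le\mathbb E\,\omega_p$. ■

Now let $T_0\le T_1\le\dots\le T_J$ be stopping times, where $J$ is fixed and $T_0$ is the root. Assume that each stops at a clean node with probability tending to $1$. We write $M_\tau(j)$ for the value of $M_\tau$ at $T_j$. A bar denotes conditional expectation given the node, as in $\bar y_w(j)$.

**Lemma 4.** *For fixed words $u,w$ and $0\le i\le j\le J$:*

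(a) $\bar y_w(j)\approx M_w(j)b$.

(b) $M_\tau(i)\big(\bar y_w(j)-\bar y_w(i)\big)\approx0$.

(c) $\langle\bar y_u(i),\bar y_w(j)\rangle\approx0$ *if $u\ne w$ and they do not share a first letter.*

(d) $\langle\bar y_u(i),M_\tau(J)\bar y_w(j)\rangle\approx0$ *if neither $u$ nor $w$ begins with $\tau$.*

(e) $\|y_w\|_2^2\approx a^{|w|}$*, and $\langle y_u,y_w\rangle\approx0$ if $u\ne w$.*

**Proof.** By Lemma 2, Lemma 3 applies at every $T_i$ with probability tending to $1$. With $\theta$ constant, it says that the conditional second-moment matrix of $y_w-M_w(i)b$ has norm $o(1)$. Jensen's inequality gives (a). It also gives

$$X\big(\bar y_w(j)-\bar y_w(i)\big)\approx0 \tag{6}$$

whenever the matrix $X$ is determined at $T_i$ and $\|X\|_F$ is bounded in probability. By Lemmas 1 and 2, $X=M_\tau(i)$ qualifies, which proves (b).

At the root all $M_\tau$ vanish. So for nonempty $w$ we have $\langle b,y_w\rangle\approx0$ and $\langle b,\bar y_w(j)\rangle\approx0$.

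For (c), use (6) to replace $j$ by $i$. Let $u'$ be $u$ reversed. Then $u'w$ is a nonempty word, and (a) gives

$$\langle\bar y_u(i),\bar y_w(i)\rangle\approx\langle b,M_{u'w}(i)b\rangle\approx\langle b,\bar y_{u'w}(i)\rangle\approx0.$$

For (d), cleanliness at $T_j$ and Jensen's inequality let us replace $M_\tau(J)$ by $M_\tau(j)$. Then $M_\tau(j)\bar y_w(j)\approx\bar y_{\tau w}(j)$, and (c) applies.

For (e), distinct words with no common first letter satisfy $\langle y_u,y_w\rangle=\langle b,y_{u'w}\rangle\approx0$. A common first letter is removed by (3):

$$\langle y_{\tau u},y_{\tau w}\rangle=a\langle y_u,y_w\rangle+(a-1)\langle b,y_{u'\tau w}\rangle\approx a\langle y_u,y_w\rangle.\qquad■$$

### 2.3. How far $B$ bits reach

**Proposition 1.** *Fix an integer $L\ge1$ and a real number $z\ge1$. At the leaf,*

$$\mathbb E\log\sum_{\ell=0}^Lz^\ell\|\bar Y_\ell\|_2^2\le\frac{90\,zB}{sm}+o(1). \tag{7}$$

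*In particular, fix an integer $1\le\ell_0\le L$ and suppose $B\le10^{-7}sm\ell_0$. Then, with probability at least $0.99-o(1)$,*

$$\|\bar Y_\ell\|_2\le20^{-\ell}\qquad\text{for all }\ell_0\le\ell\le L. \tag{8}$$

**Proof.** Let $\Phi$ denote the sum in (7), evaluated at any node. It is at least $1$, and it is bounded in terms of $s,L,z$.

*Step 1: cutting the protocol into pieces.* Fix $\eta>0$ and an integer $J$. Let $T_{j+1}$ be the first clean node after $T_j$ at which $\|M_\tau-M_\tau(j)\|_F>\eta$ for some $\tau$. If there is none, let it be the leaf. Write $\Delta$ for the change from $T_j$ to $T_{j+1}$, and $\delta_\tau=\delta_\tau(j)=\Delta M_\tau$. By Lemma 2 and the orthogonality of martingale increments,

$$\sum_{j<J}\sum_\tau\mathbb E\|\delta_\tau(j)\|_F^2=O(1),\qquad\text{so}\qquad\Pr(T_J\text{ is not a leaf})=O\Big(\frac1{J\eta^2}\Big). \tag{9}$$

These constants do not depend on $J$ or $\eta$. Only one processor writes after the last clean node preceding $T_{j+1}$. Therefore at most one of the norms $\|\delta_\tau\|_F$ exceeds $\eta$, and

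$$\|\delta_\tau\|^2\|\delta_\sigma\|^2\le\eta^2\sum_\rho\|\delta_\rho\|_F^2\qquad(\tau\ne\sigma). \tag{10}$$

*Step 2: one piece advances by one level.* For a word $\tau w$, Lemma 4(a) and (b) give

$$\Delta\bar y_{\tau w}\approx\delta_\tau\bar y_w(j+1)+M_\tau(j)\Delta\bar y_w\approx\delta_\tau\bar y_w(j)+\delta_\tau\Delta\bar y_w .$$

If $w$ is empty, the last term vanishes. Otherwise $w$ begins with some $\sigma\ne\tau$, and the same relation gives $\|\Delta\bar y_w\|_2\le\|\delta_\sigma\|+o(1)$. So the last term is controlled by (10). Here and below, the $o(1)$ terms are bounded and tend to $0$ in probability, and hence in mean.

Define

$$v_{\ell,\tau}(j)=\bar Y_\ell(j)-\bar Y_{\ell,\tau}(j),\qquad S_\tau(j)=\sum_{\ell<L}z^\ell\,v_{\ell,\tau}(j)\,v_{\ell,\tau}(j)^* .$$

Summing over $w$, the main term of $\Delta\bar Y_{\ell+1,\tau}$ is $\delta_\tau v_{\ell,\tau}(j)$. By Lemma 4(c),

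$$\|\Delta\bar Y_{\ell+1}\|_2^2\approx\sum_\tau\|\Delta\bar Y_{\ell+1,\tau}\|_2^2,\qquad\operatorname{tr}S_\tau(j)\le\Phi(j)+o(1).$$

Consequently, for a constant $K=K(s,L,z)$,

$$\sum_{\ell\le L}z^\ell\|\Delta\bar Y_\ell\|_2^2\le2z\sum_\tau\operatorname{tr}\big(\delta_\tau S_\tau(j)\delta_\tau\big)+K\eta^2\sum_\tau\|\delta_\tau\|_F^2+o(1). \tag{11}$$

*Step 3: the growth of $\log\Phi$.* Put

$$V_\tau(j)=\sum_{i\le j}S_\tau(i),\qquad\Gamma_\tau(j)=V_\tau(j)\big(I+V_\tau(j)\big)^{-1}.$$

The function $x/(1+x)$ is operator monotone. Hence $\Gamma_\tau(j)$ increases with $j$, lies between $0$ and $I$, and satisfies

$$S_\tau(j)\preceq\big(1+\operatorname{tr}S_\tau(j)\big)\Gamma_\tau(j)\preceq\big(2\Phi(j)+o(1)\big)\Gamma_\tau(j).$$

Its rank is at most $(J+1)L$.

Each $\bar Y_\ell$ is a martingale, so $\Delta\Phi$ has the same conditional mean at $T_j$ as the left side of (11). Using $\Delta\log\Phi\le\Delta\Phi/\Phi(j)$ and $\Phi\ge1$, we obtain

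$$\mathbb E\,\Delta\log\Phi\le4z\sum_\tau\mathbb E\operatorname{tr}\big(\delta_\tau\Gamma_\tau(j)\delta_\tau\big)+K\eta^2\sum_\tau\mathbb E\|\delta_\tau\|_F^2+o(1). \tag{12}$$

*Step 4: charging the growth to bits.* Since $M_\tau$ is a martingale and $\Gamma_\tau$ is adapted and increasing,

$$\sum_{j<J}\mathbb E\operatorname{tr}\big(\delta_\tau(j)\Gamma_\tau(j)\delta_\tau(j)\big)\le\mathbb E\operatorname{tr}\big(M_\tau(J)\Gamma_\tau(J)M_\tau(J)\big). \tag{13}$$

Write $V_\tau(J)=UU^*$, where $U$ has the $(J+1)L$ columns $z^{\ell/2}v_{\ell,\tau}(i)$. By Lemma 4(d), every entry of $U^*M_\tau(J)U$ tends to $0$ in probability. Thus

$$\big\|\Gamma_\tau(J)^{1/2}M_\tau(J)\Gamma_\tau(J)^{1/2}\big\|\le\|U^*M_\tau(J)U\|\approx0.$$

The quantities $D_\tau$ increase along the protocol, and $\mathbb ED^2=O(m^2)$ at the leaf by Lemma 2. Lemma 1 therefore bounds (13) by $16a\,\mathbb ED_\tau/m+o(1)$, with $D_\tau$ taken at the leaf.

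Now sum (12) over $j$. Using $\Phi(0)\approx1$, (9) and Lemma 2,

$$\mathbb E\log\Phi(\text{leaf})\le\frac{64\,za\,B\log2}m+O(\eta^2)+O\Big(\frac1{J\eta^2}\Big)+o(1).$$

Let $m\to\infty$, then $J\to\infty$, and then $\eta\to0$. Since $a\le2/s$ and $128\log2<90$, this proves (7).

For (8), take $z=400e$. The right side of (7) is then at most $0.01\,\ell_0+o(1)$. By Markov's inequality, $\Phi\le e^{\ell_0}$ with probability at least $0.99-o(1)$. On that event, $\|\bar Y_\ell\|_2^2\le e^{\ell_0}z^{-\ell}\le400^{-\ell}$ for $\ell_0\le\ell\le L$. ■

### 2.4. Proofs of the main results

**Proof (of Theorem 2).** Suppose that protocols of the stated cost succeed with probability above $1/10$ for infinitely many $m$. By fixing their coins, we may take them to be deterministic. Write $\kappa=\kappa_\gamma>13.9$ and

$$\zeta=\lim_{m\to\infty}(s-1)a=\frac{(s-1)\gamma}{s-\gamma},\qquad\ell=\Big\lfloor\frac{\kappa\log(1/\varepsilon)}{32}\Big\rfloor .$$

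We have $1-\zeta\le2(1-\gamma)\le1/2$, and hence $\log(1/\zeta)\le4(1-\gamma)\le16/\kappa$. Also $\ell\ge\kappa\log(1/\varepsilon)/64$ and $\ell\ge0.28\kappa-1$. It follows that

$$\zeta^\ell\ge\max\{\sqrt\varepsilon,2^{-\ell}\},\qquad10^\ell>12\kappa,\qquad B\le10^{-7}sm\ell. \tag{14}$$

We test the final residual against $R=Y_0+\dots+Y_\ell$. There are $s(s-1)^{i-1}$ words of length $i\ge1$, so Lemma 4(e) gives

$$\langle b,R\rangle\approx1,\qquad\|R\|_2^2\approx\frac{1-\gamma\zeta^\ell}{1-\gamma}. \tag{15}$$

If $w$ does not begin with $\tau$, then $P_\tau(y_w+y_{\tau w})=0$ by (3). After these cancellations, $P_\tau R=P_\tau(Y_\ell-Y_{\ell,\tau})$.

Unless the protocol aborts, $A_\tau\hat x^\tau$ is determined by the leaf and $A_\tau$. We may therefore apply Lemma 3 at the leaf, with $\theta$ the direction of this vector. On the event of success, (1) gives $\|A\hat x\|_2\le2$, and so $\sum_\tau\|A_\tau\hat x^\tau\|_2^2\le4\kappa(A)^2$. On that event,

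$$\langle A\hat x,R\rangle=\sum_\tau\langle A_\tau\hat x^\tau,Y_\ell-Y_{\ell,\tau}\rangle\approx\langle A\hat x,\bar Y_\ell\rangle-\sum_\tau\langle A_\tau\hat x^\tau,\bar Y_{\ell,\tau}\rangle .$$

By Cauchy-Schwarz, Lemma 4(c) and (2), the right side is at most $(2+2\kappa)\|\bar Y_\ell\|_2+o(1)$.

Success and (8) hold together with probability at least $0.09-o(1)$. Hence, with probability bounded away from $0$, the protocol succeeds and

$$\|b-A\hat x\|_2\,\|R\|_2\ge\langle b-A\hat x,R\rangle\ge1-3\kappa\,20^{-\ell}.$$

Square this inequality, and use (2) and (15). In the limit,

$$(1+\varepsilon)(1-\gamma\zeta^\ell)\ge1-6\kappa\,20^{-\ell},\qquad\text{so}\qquad\gamma\zeta^\ell\le\varepsilon+6\kappa\,20^{-\ell}.$$

By (14), the last expression is at most $(0.01+0.5)\zeta^\ell$. This contradicts $\gamma\ge3/4$. ■

**Proof (of Theorem 3).** Let $e_t^\tau=A_\tau\tilde x_t^\tau-u_t^\tau$ and $e_t=\sum_\tau e_t^\tau$. Given the past, the rounding errors are independent and centered, with variance at most $h_t^2/4$ per coordinate. So the $e_t$ are martingale differences with conditional covariance at most $\beta^tI/(4m)$.

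Put $W=AA^*$ and $v_t=A(x_*-x_t)$, with $v_{-1}=v_0$. Since $A^*r_*=0$,

$$g_t=A^*\big((1+\beta)v_t-\beta v_{t-1}+e_t\big),\qquad v_{t+1}=(I-W)\big((1+\beta)v_t-\beta v_{t-1}\big)-We_t .$$

Therefore

$$v_t=\psi_t(W)v_0-\sum_{i<t}\varphi_{t-1-i}(W)We_i .$$

Here $\psi_t(\mu)$ and $\varphi_t(\mu)$ solve $p_{t+1}=(1-\mu)((1+\beta)p_t-\beta p_{t-1})$, with $\psi_{-1}=\psi_0=\varphi_0=1$ and $\varphi_{-1}=0$.

For $\kappa^{-2}\le\mu<1$, the characteristic roots are $\varrho e^{\pm\mathrm i\theta}$, where

$$\varrho^2=\beta(1-\mu),\qquad\sin^2\theta=\frac{4\kappa^2\mu-1}{4\kappa^2-1}\ge\frac{3\mu}4 .$$

Solving the recursion gives $\varphi_t=\varrho^t\sin((t+1)\theta)/\sin\theta$ and $\psi_t=\varrho^t(\cos t\theta+\alpha'\sin t\theta)$, where $\alpha'^2=(1-\mu)/(4\kappa^2\mu-1)\le1/3$. Hence

$$\psi_t^2\le\tfrac43\beta^t,\qquad\sum_{t\ge0}\beta^{-t}\mu^2\varphi_t^2\le\tfrac43\,\mu\sum_{t\ge0}(1-\mu)^t=\tfrac43 .$$

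Both bounds also hold at $\mu=1$. The matrix $W$ has at most $m$ nonzero eigenvalues, $v_0$ lies in its range with $\|v_0\|_2\le1$, and $1/3\le\beta\le e^{-1/\kappa}$. Thus

$$\mathbb E\|v_t\|_2^2\le\tfrac43\beta^t+\tfrac13\beta^{t-1}\le3\beta^t\le3e^{-t/\kappa}.$$

It remains to count bits. With $\tilde x_{-1}=g_{-1}=0$, step 2 gives $\tilde x_{t+1}-(1+\beta)\tilde x_t+\beta\tilde x_{t-1}=(1+\beta)g_t-\beta g_{t-1}$. Therefore

$$h_{t+1}q^\tau=A_\tau\big((1+\beta)g_t^\tau-\beta g_{t-1}^\tau\big)-\big(e_{t+1}^\tau-(1+\beta)e_t^\tau+\beta e_{t-1}^\tau\big).$$

We have $\|A_\tau\|\le1$, $\mathbb E\|g_t\|_2^2\le C\beta^t$ and $\sum_\tau\mathbb E\|e_t^\tau\|_2^2\le\beta^t$. So $\sum_\tau\mathbb E\|q^\tau\|_2^2\le Csm$. An integer $q$ takes at most $|q|+2\le q^2+2$ bits, which completes the proof. ■

**Proof (of Corollary 1).** For the upper bound, run Algorithm 1 for $\lceil\kappa\log(18/\varepsilon^2)\rceil$ iterations. Stop early if the number of bits reaches six times the bound on its expectation. By Markov's inequality, each of the two ways to fail has probability at most $1/6$.

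For the lower bound, choose $\gamma$ with $\kappa_\gamma=\kappa/2$. Then $\gamma\ge3/4$. By (2), with probability tending to $1$, the matrix $A/2$ has singular values in $[1/\kappa,1]$ and $\|r_*\|_2^2\ge1/\kappa\ge\varepsilon$. By (1), accuracy $\varepsilon$ then gives a loss of at most $(1+\varepsilon)\|r_*\|_2^2$, and Theorem 2 applies. ■

### 2.5. Interpreting the Result

First, compare Corollary 1 with Theorem 1. The factor $\kappa^2$ in the RBGS guarantee can be lowered to $\kappa$. On a fixed paving of a large Gaussian matrix, no selection rule, local computation or compression scheme lowers the bit count further, apart from constants.

Second, the cost is linear in $s$. The $O(\kappa\log(1/\varepsilon))$ epochs of Algorithm 1 do not depend on the block size, but the information that must be exchanged is proportional to the number of blocks. This is a provable advantage of large blocks. It concerns data exchange, and does not by itself predict running time.

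Third, a proposed solution can be checked cheaply, by publishing the vectors $A_\tau x^\tau$ and testing the gradient. This takes $O(sm\log(s\kappa/\varepsilon))$ bits. The factor $\kappa$ is therefore the cost of finding the solution, which is why Proposition 1 has to follow the order of the messages.

## 3. DISTRIBUTED QUADRATIC MINIMIZATION

We now turn to the setting of [TL87, AS15, AK20], with a public board. Machine $\tau$ holds a quadratic $f_\tau$ on $\mathbb R^d$. The output $\hat x$ is read from the board, and it should approximate the minimizer $x_*$ of $\sum_\tau f_\tau$.

**Theorem 4.** *Fix $s\ge2$, $\chi\ge s+1$ and $0<\varepsilon\le10^{-4}$, and put $\lambda=1/(\chi-1)$. For $d\ge d_0(s,\chi,\varepsilon)$, there is a distribution on $\lambda$-strongly convex, $\chi\lambda$-smooth quadratics $f_1,\dots,f_s$ such that every protocol of cost*

$$B\le10^{-8}\,d\sqrt{s\chi}\,\log(1/\varepsilon)$$

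*achieves $\|\hat x-x_*\|_2\le\varepsilon\|x_*\|_2$ with probability at most $1/10$.*

For two machines this is $\Omega(d\sqrt\chi\log(1/\varepsilon))$ bits, the order of the number of coordinates sent by accelerated gradient descent. For general $s$, it has the order found in [HHY23] for methods with unbiased compressors.

**Proof.** Use the blocks of Section 2.2 with $m=d$ and $\gamma=1$, and let

$$f_\tau(x)=\tfrac12\|P_\tau x\|_2^2+\tfrac\lambda2\|x-b\|_2^2 .$$

With $H=\sum_\tau P_\tau$, the minimizer solves $(H+\lambda sI)x_*=\lambda s\,b$. As before, suppose that deterministic protocols succeed with probability above $1/10$ for infinitely many $d$.

Put $\nu=s/(s-1)$. By Lemma 4(e), the $Y_\ell$ are asymptotically orthogonal, and $\|Y_\ell\|_2^2\approx\nu$ for $\ell\ge1$. From $H=scI-(1-c)\sum_\tau N_\tau$ and (3),

$$\nu Hb\approx\nu b-Y_1,\qquad\nu HY_1\approx2Y_1-Y_2-\nu b,\qquad\nu HY_\ell\approx2Y_\ell-Y_{\ell+1}-Y_{\ell-1}\quad(\ell\ge2).$$

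Let $\vartheta\in(0,1)$ solve $\vartheta+1/\vartheta=2+\nu\lambda s$. Since $\nu\lambda s\le2$, we have $\vartheta>1/4$. Also $\log(1/\vartheta)\le\sqrt{\nu\lambda s}\le\sqrt{3s/\chi}$. Set

$$\ell_0=\Big\lfloor\frac{\log(1/\varepsilon)}{2\log(1/\vartheta)}\Big\rfloor\ge\frac17\sqrt{\chi/s}\,\log(1/\varepsilon).$$

Then $\vartheta^{\ell_0}\ge\sqrt\varepsilon$ and $B\le10^{-7}sd\ell_0$.

Define $u=\sum_{\ell=0}^L\vartheta^\ell Y_\ell$ and its tail $u'=\sum_{\ell=\ell_0}^L\vartheta^\ell Y_\ell$. The three relations above give

$$\nu(H+\lambda sI)u\approx\nu(1+\lambda s-\vartheta)b+\vartheta^{L+1}Y_L-\vartheta^LY_{L+1}.$$

Put $t=(1+\lambda s-\vartheta)/(\lambda s)$, and note that $\|(H+\lambda sI)^{-1}\|\le1/(\lambda s)$. We may fix $L$ so large that, with probability tending to $1$,

$$\|u-tx_*\|_2\le\varepsilon,\qquad\|u\|_2\ge1,\qquad\|u'\|_2\ge0.9\,\vartheta^{\ell_0}\|u\|_2 .$$

Success then implies $\|u-t\hat x\|_2\le3\varepsilon\|u\|_2$.

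By Lemma 3, we may replace each $Y_\ell$ by $\bar Y_\ell$ in $\langle t\hat x,u'\rangle$. If success and (8) both hold, Cauchy-Schwarz gives

$$|\langle t\hat x,u'\rangle|\le1.1\cdot20^{-\ell_0}\|u\|_2\|u'\|_2+o(1).$$

On the other hand, $\langle u,u'\rangle\approx\|u'\|_2^2$. Dividing $\langle u-t\hat x,u'\rangle$ by $\|u\|_2\|u'\|_2$ and passing to the limit yields

$$3\varepsilon\ge0.9\,\vartheta^{\ell_0}-1.1\cdot20^{-\ell_0}\ge0.6\,\vartheta^{\ell_0}\ge0.6\sqrt\varepsilon .$$

This is false for $\varepsilon\le10^{-4}$. ■

## 4. FUTURE DIRECTIONS

The first open problem is the threshold $m_0$, which our limiting argument does not make explicit. Some threshold is necessary, since the whole matrix can be published to sufficient precision with $O(m^2\log(m\kappa/\varepsilon))$ bits. It would be interesting to know whether the lower bound persists, up to logarithms, until $s\kappa$ is comparable to $m$.

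Second, our paving is fixed before the matrix is drawn. A paving chosen after inspecting $A$, or redrawn in each epoch as suggested in [Wu18], destroys the independence used in Lemma 3. Our lower bound does not cover these methods.

Third, the constants in Theorems 2 and 3 are far apart. Closing that gap would identify the best way to quantize a block iteration on Gaussian matrices.
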